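\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kv}{\mathbf{K}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\Iv}{\mathbf{I}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}

\title{A Short Proof of the Few-Batch Regret Bound\\ for Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the problem of maximizing a function of bounded Reproducing Kernel Hilbert Space (RKHS) norm from a few batches of noisy queries. Li and Scarlett showed that their Batched Pure Exploration algorithm has regret $O^\ast(\sqrt{T\gamma_T})$ with $O(\log\log T)$ batches, where $T$ is the horizon and $\gamma_T$ is the maximum information gain. We give a self-contained proof of about a page, for the same algorithm and under the same assumptions. A single orthogonal projection replaces the confidence bound, variance monotonicity, and sum-of-variances results that existing proofs import, and a single one-sided inequality handles the elimination step. We also obtain the rates for the squared exponential and Mat\'ern kernels from Hadamard's inequality, with no use of Mercer eigenvalues or eigenfunctions.
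\end{abstract}

\section{INTRODUCTION}

In black-box optimization, a learner searches for the maximum of a function that it can access only through costly and noisy evaluations. Gaussian process (GP) methods guide this search with a posterior mean and variance. In tasks such as hyperparameter tuning and laboratory experiments, many evaluations can run in parallel, so one would like low regret with few rounds of feedback.

This paper concerns the main theorem of \citet{Li22}, according to which $O(\log\log T)$ rounds of feedback suffice for regret $O^\ast(\sqrt{T\gamma_T})$. Here $O^\ast(\cdot)$ omits logarithmic factors whose powers do not depend on the dimension. The published proof rests on several results from other papers, each with its own derivation. Our aim is a short proof that needs none of them.

\subsection{Related Work}

The classical analysis of GP-UCB in the RKHS setting gives regret $O^\ast(\sqrt{T}\gamma_T)$ \citep{Sri10}. The better scaling $O^\ast(\sqrt{T\gamma_T})$ was reached with more elaborate algorithms by \citet{Val13}, \citet{Cam21}, and \citet{Sal21}. It is now known to be optimal up to logarithmic factors for general non-constant continuous kernels \citep{MaS26}.

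\citet{Li22} reached this scaling with Batched Pure Exploration (BPE), using batch lengths in the style of \citet{Ces13}. Their proof combines the fixed-design confidence bound of \citet{Vak21a} with an elimination lemma of \citet{Cai21}, which in turn uses the sum-of-variances bound of \citet{Sri10}. \citet{Ma26} describe BPE as the simplest approach to near-optimal regret. They remove a $\log\log T$ factor by changing the batch lengths, and keep the per-batch analysis. The same ingredients appear in recent extensions such as \citep{Dey26}. This is the simplest proof we know of, and it is our point of comparison.

The kernel-specific parts of the theorem also require bounds on $\gamma_T$, which were taken from \citet{Sri10} and \citet{Vak21b}. The latter work assumes uniformly bounded Mercer eigenfunctions, and does not establish this property for the Mat\'ern kernel (see \citealp{Jan26}). \citet{Iwa25} avoided the assumption by means of spherical harmonics, and \citet{Jan26} determined the exact order of $\gamma_T$ for both kernels.

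Our argument borrows several ideas. Giving each sample a coordinate of its own is an old device \citep{Fre99}, and it underlies the worst-case interpretation of the noisy posterior variance in \citet{Kan18}. Determinants are a standard tool for studying greedy selection in a Hilbert space \citep{DeV13}. Applying concentration to differences of arms is common in linear and kernel bandits \citep{Soa14,Cam21}. Our inequality \eqref{eq:hadamard} is a variant of the Mercer-based bounds of \citet{See08} and \citet{Vak21b}, and smooth periodization of the Mat\'ern kernel is taken from \citet{Bac18}.

\subsection{Contributions}

We prove Theorem 1 of \citet{Li22} in full, including both kernel-specific statements, with the algorithm and its parameters unchanged. The proof of the general bound uses only Euclidean geometry, Bernoulli's inequality, and the sub-Gaussian tail bound. The kernel-specific statements need, in addition, elementary determinant inequalities, a Taylor series, and a Fourier series. The upper bound for a constant number of batches follows in a few more lines.

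The contribution is the proof, and none of the rates is new. Remark \ref{rem:comparison} lists what has been removed. We do not revisit the lower bound of \citet{Li22}.

\section{PROBLEM SETUP}\label{sec:setup}

Let $\Xc\subset\mathbb{R}^d$ be finite, with $|\Xc|\ge2$ (otherwise there is no regret). Let $k$ be a positive semidefinite kernel with $k(x,x)\le1$ and RKHS $\Hc_k$. The unknown function $f\in\Hc_k$ satisfies $\|f\|_k\le\Psi$. Over a horizon $T\ge2$, the learner picks points $x_t\in\Xc$, and the values $y_t=f(x_t)+\epsilon_t$ are revealed when the current batch ends. The $\epsilon_t$ are independent and $R$-sub-Gaussian with $R>0$, meaning that $\mathbb{E}[e^{a\epsilon_t}]\le e^{a^2R^2/2}$ for all real $a$. Fixing a maximizer $x^\ast$ of $f$, we write
\[
\Delta(x)=f(x^\ast)-f(x),\qquad R_T=\sum_{t=1}^T\Delta(x_t).
\]

We set $\lambda=R^2$ throughout, as in the original theorem. For points $x_1,\dots,x_n$ with observation vector $\mathbf{y}_n$, let $\Kv_n=[k(x_j,x_{j'})]_{j,j'\le n}$ and $\kv_n(x)=[k(x_j,x)]_{j\le n}$. The posterior mean, posterior variance, and maximum information gain are
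\begin{align}
\mu_n(x)&=\kv_n(x)^\top(\Kv_n+\lambda\Iv)^{-1}\mathbf{y}_n,\label{eq:mean}\\
\sigma_n(x)^2&=k(x,x)-\kv_n(x)^\top(\Kv_n+\lambda\Iv)^{-1}\kv_n(x),\label{eq:var}\\
\gamma_n&=\max_{x_1,\dots,x_n\in\Xc}\tfrac12\log\det(\Iv+\lambda^{-1}\Kv_n).\label{eq:gamma}
\end{align}
When \eqref{eq:mean} and \eqref{eq:var} are computed from batch $i$ alone, we call the results $\mu^i$ and $\sigma^i$. With $B$ batches and error probability $\delta\in(0,1)$, put
\begin{equation}
\UCB_i=\mu^i+\sqrt\beta\,\sigma^i,\qquad
\LCB_i=\mu^i-\sqrt\beta\,\sigma^i,\qquad
\sqrt\beta=\Psi+\sqrt{2\log\tfrac{|\Xc|B}{\delta}}.\label{eq:beta}
\end{equation}

Two kernels are of special interest. The squared exponential (SE) kernel with length-scale $l$ is $\exp(-\|x-x'\|^2/(2l^2))$. The Mat\'ern kernel with smoothness $\nu>0$ is $\kappa(x-x')$, where $\kappa(0)=1$ and
\begin{equation}
\kappa(h)=\int_{\mathbb{R}^d}S(\omega)e^{\mathrm{i}\omega^\top h}\,d\omega,\qquad
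S(\omega)\propto\big(2\nu/l^2+\|\omega\|^2\big)^{-(2\nu+d)/2};\label{eq:spectral}
\end{equation}
see \citet[Section 4.2]{Ras06}. For these kernels, $\Xc$ is a subset of a fixed bounded region. Implied constants may depend on this region and on $(d,l,\nu,\lambda)$, but not on $|\Xc|$. The following known rates are proved directly in Appendix \ref{sec:pf_gamma}, and they play no part in the general regret bound.

\begin{lem}\label{lem:gamma}
We have $\gamma_n=O((\log n)^{d+1})$ for the SE kernel, and $\gamma_n=O\big(n^{\frac{d}{2\nu+d}}\big)$ for the Mat\'ern kernel.
\end{lem}

\section{SLOWLY GROWING NUMBER OF BATCHES}

Algorithm \ref{algo:bpe} restates BPE. Each batch starts afresh from the prior, repeatedly picks the most uncertain surviving point, and ends by discarding points that appear suboptimal. The batch lengths are
\begin{equation}
N_0=1,\qquad N_i=\big\lceil\sqrt{TN_{i-1}}\,\big\rceil,\label{eq:lengths}
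\end{equation}
and $B$ is the first index with $N_1+\dots+N_B\ge T$. Ties are broken by any fixed rule.

\begin{algorithm}[ht]
\caption{Batched Pure Exploration \citep{Li22}}\label{algo:bpe}
\begin{algorithmic}[1]
\State $\Xc_1\gets\Xc$
\For{$i=1,\dots,B$}
  \For{$j=1,\dots,N_i$}
    \State Pick a maximizer over $\Xc_i$ of the variance \eqref{eq:var} given the first $j-1$ points of this batch
    \State Stop if $T$ points have been picked in total
  \EndFor
  \State Receive the observations of batch $i$
  \State $\Xc_{i+1}\gets\{x\in\Xc_i:\UCB_i(x)\ge\max_{x'\in\Xc_i}\LCB_i(x')\}$
\EndFor
\end{algorithmic}
\end{algorithm}

We first recall the batch count, with essentially its original proof.

\begin{prop}\label{prop:count}
The lengths \eqref{eq:lengths} give $B\le\lceil\log_2\log_2T\rceil+1$.
\end{prop}
\begin{proof}
If $T=2$ then $B=1$, so let $T\ge3$. From $T/N_i\le\sqrt{T/N_{i-1}}$ we get $T/N_i\le T^{2^{-i}}$. Hence $N_i\ge T/2$ whenever $i\ge\log_2\log_2T$, and two such batches exhaust the horizon.
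\end{proof}

The main result is Theorem 1 of \citet{Li22}, which we state with an explicit constant.

\begin{thm}\label{thm:main}
In the setting of Section \ref{sec:setup}, let $C=2/\log(1+\lambda^{-1})$ and $\Lambda=\Psi+\sqrt{\log(|\Xc|/\delta)}$. With probability at least $1-\delta$, BPE with the lengths \eqref{eq:lengths} satisfies
\[
R_T\le4B\big(\sqrt T+1\big)\sqrt{C\beta\gamma_T}=O^\ast\big(\Lambda\sqrt{T\gamma_T}\big).
\]
On the same event,
\begin{itemize}
\item $R_T=O^\ast\big(\Lambda\sqrt{T(\log T)^d}\big)$ if $k$ is the SE kernel;
\item $R_T=O^\ast\big(\Lambda T^{\frac{\nu+d}{2\nu+d}}\big)$ if $k$ is the Mat\'ern kernel.
\end{itemize}
\end{thm}

Appendix \ref{sec:pf_main} contains the proof. We represent each query by its feature vector together with a private noise coordinate, and project away from the span of these vectors. The length of a projected feature vector is the posterior standard deviation, and its inner product with one random vector is the prediction error. A volume computation bounds the length, and a scalar tail bound controls the inner product.

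\begin{rem}\label{rem:comparison}
Like \citet{Li22} and \citet{Ma26}, we bound the regret of each batch by the uncertainty left after the previous one. The savings lie in how this bound is obtained.
\begin{itemize}
\item \emph{No imported GP lemmas.} The existing route needs a variational formula for the variance and a confidence theorem built on it \citep[Proposition 1 and Theorem 1]{Vak21a}. It also needs monotonicity of the variance, and the chain rule for information gain \citep{Sri10}. Here the two identities in \eqref{eq:key}, both read off from the normal equations, serve all of these purposes.
\item \emph{No sum of variances.} The existing route bounds the sum of the sampled variances, and then compares the final variance with the average term \citep{Cai21}. We use the same underlying determinant, but read the final variance from it in the single line \eqref{eq:volume}.
\item \emph{No confidence intervals.} We never show that $f$ lies between $\LCB_i$ and $\UCB_i$. The one-sided inequality \eqref{eq:compare} both protects $x^\ast$ and bounds the regret of the survivors. It also gives probability $1-\delta$ for the stated $\beta$, whereas a union bound over both tails in \citet[Theorem 1]{Vak21a} gives $1-2\delta$.
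\item \emph{No Mercer theory.} Inequality \eqref{eq:hadamard} accepts any absolutely summable expansion of $k$ in bounded functions. Neither orthogonality nor positive coefficients are needed, so ordinary Taylor and Fourier series suffice.
\end{itemize}
\end{rem}

\subsection{Extension to Continuous Domains}

The usual discretization \citep{Jan20,Li22} carries the kernel-specific bounds over to $[0,1]^d$. Let $a=1$ for the SE kernel and $a=\min\{\nu,1\}$ for the Mat\'ern kernel, so that the spectral density has a finite moment of order $a$. The reproducing property and the bound $1-\cos t\le2|t|^a$ give
\[
|f(x)-f(x')|^2\le2\Psi^2\big(1-k(x,x')\big)=O\big(\Psi^2\|x-x'\|^a\big).
\]
Running BPE on a grid $\Xc$ with spacing of order $T^{-1/a}$ therefore adds $O(\Psi\sqrt T)$ to the regret, and this grid has $\log|\Xc|=O(\log T)$.

\section{CONSTANT NUMBER OF BATCHES}

The choice \eqref{eq:lengths} enters only at the end of the proof of Theorem \ref{thm:main}. Substituting other lengths recovers Theorem 2 of \citet{Li22}.

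\begin{thm}\label{thm:const}
Fix $B\ge2$. Let $(\eta,L)=(\frac12,(\log T)^d)$ for the SE kernel and $(\eta,L)=(\frac{\nu}{2\nu+d},1)$ for the Mat\'ern kernel, and define
\[
M_i=L\,(T/L)^{\frac{1-\eta^i}{1-\eta^B}}.
\]
For sufficiently large $T$, run BPE with $N_i=\lceil M_i\rceil$ for $1\le i<B$, and give the remaining queries to batch $B$. Then, with probability at least $1-\delta$,
\[
R_T=O^\ast(\Lambda M_1)=O^\ast\Big(\Lambda\,T^{\frac{1-\eta}{1-\eta^B}}L^{\frac{\eta-\eta^B}{1-\eta^B}}\Big).
\]
\end{thm}

The calculation is in Appendix \ref{sec:pf_const}, and treats the two kernels together.

\section{CONCLUSION}

We have given an elementary and self-contained proof that BPE has regret $O^\ast(\sqrt{T\gamma_T})$ with $O(\log\log T)$ batches. One projection accounts for both the shrinking uncertainty and the validity of the elimination rule. The SE and Mat\'ern rates then follow from Hadamard's inequality, for either a growing or a constant number of batches.

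\begin{thebibliography}{99}

\bibitem[Bachmayr et~al.(2018)]{Bac18}
M.~Bachmayr, A.~Cohen, and G.~Migliorati. Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. \emph{J. Fourier Anal. Appl.}, 2018. arXiv:1603.05559.

\bibitem[Cai et~al.(2021)]{Cai21}
X.~Cai, S.~Gomes, and J.~Scarlett. Lenient regret and good-action identification in Gaussian process bandits. \emph{ICML}, 2021. arXiv:2102.05793.

\bibitem[Camilleri et~al.(2021)]{Cam21}
R.~Camilleri, J.~Katz-Samuels, and K.~Jamieson. High-dimensional experimental design and kernel bandits. \emph{ICML}, 2021. arXiv:2105.05806.

\bibitem[Cesa-Bianchi et~al.(2013)]{Ces13}
N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir. Online learning with switching costs and other adaptive adversaries. \emph{NeurIPS}, 2013.

\bibitem[DeVore et~al.(2013)]{DeV13}
R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constructive Approximation}, 2013.

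\bibitem[Dey et~al.(2026)]{Dey26}
D.~Dey, S.~Bhore, and A.~Ghosh. Risk-sensitive non-parametric and kernel bandits. arXiv:2611.06489, 2026.

\bibitem[Freund and Schapire(1999)]{Fre99}
Y.~Freund and R.~E. Schapire. Large margin classification using the perceptron algorithm. \emph{Machine Learning}, 1999.

\bibitem[Iwazaki(2025)]{Iwa25}
S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393, 2025.

\bibitem[Janz et~al.(2020)]{Jan20}
D.~Janz, D.~R. Burt, and J.~Gonz\'alez. Bandit optimisation of functions in the Mat\'ern kernel RKHS. \emph{AISTATS}, 2020. arXiv:2001.10396.

\bibitem[Janz et~al.(2026)]{Jan26}
D.~Janz, A.~Akhavan, and A.~B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

\bibitem[Kanagawa et~al.(2018)]{Kan18}
M.~Kanagawa, P.~Hennig, D.~Sejdinovic, and B.~K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

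\bibitem[Li and Scarlett(2022)]{Li22}
Z.~Li and J.~Scarlett. Gaussian process bandit optimization with few batches. \emph{AISTATS}, 2022. arXiv:2110.07788.

\bibitem[Ma et~al.(2026)]{Ma26}
C.~Ma, K.~Chen, and J.~Scarlett. Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627, 2026.

\bibitem[Ma and Scarlett(2026)]{MaS26}
C.~Ma and J.~Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

\bibitem[Rasmussen and Williams(2006)]{Ras06}
C.~E. Rasmussen and C.~K.~I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem[Salgia et~al.(2021)]{Sal21}
S.~Salgia, S.~Vakili, and Q.~Zhao. A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. \emph{NeurIPS}, 2021.

\bibitem[Seeger et~al.(2008)]{See08}
M.~W. Seeger, S.~M. Kakade, and D.~P. Foster. Information consistency of nonparametric Gaussian process methods. \emph{IEEE Trans. Inf. Theory}, 2008.

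\bibitem[Soare et~al.(2014)]{Soa14}
M.~Soare, A.~Lazaric, and R.~Munos. Best-arm identification in linear bandits. \emph{NeurIPS}, 2014.

\bibitem[Srinivas et~al.(2010)]{Sri10}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}, 2010. arXiv:0912.3995.

\bibitem[Vakili et~al.(2021a)]{Vak21a}
S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.~Shiu. Optimal order simple regret for Gaussian process bandits. \emph{NeurIPS}, 2021. arXiv:2108.09262.

\bibitem[Vakili et~al.(2021b)]{Vak21b}
S.~Vakili, K.~Khezeli, and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021. arXiv:2009.06966.

\bibitem[Valko et~al.(2013)]{Val13}
M.~Valko, N.~Korda, R.~Munos, I.~Flaounas, and N.~Cristianini. Finite-time analysis of kernelised contextual bandits. \emph{UAI}, 2013.

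\end{thebibliography}

\appendix

\section{PROOFS OF MAIN RESULTS}

\subsection{Proof of Theorem \ref{thm:main} (Regret with $O(\log\log T)$ Batches)}\label{sec:pf_main}

Fix a batch $i<B$ and condition on the earlier batches. This determines $\Xc_i$ and all $n=N_i$ points of the batch, because \eqref{eq:var} involves no observations. It leaves the law of the batch's noise unchanged. Relabel the points as $x_1,\dots,x_n$ and their noise as $\epsilon=(\epsilon_1,\dots,\epsilon_n)$.

\paragraph{The projection.}
In the Hilbert space $\Hc_k\oplus\mathbb{R}^n$, with $e_j$ the $j$-th coordinate vector of $\mathbb{R}^n$, define
\[
u_x=\big(k(x,\cdot),\,0\big),\qquad v_j=\big(k(x_j,\cdot),\,Re_j\big),\qquad\theta=\big(f,\,\epsilon/R\big),
\]
so that $\langle\theta,u_x\rangle=f(x)$ and $\langle\theta,v_j\rangle=y_j$. Let $P_j$ be the orthogonal projection onto $\{v_1,\dots,v_j\}^\perp$, with $P_0$ the identity. The vectors $v_1,\dots,v_j$ have Gram matrix $\Kv_j+\lambda\Iv$, and their inner products with $u_x$ form $\kv_j(x)$. Hence $P_ju_x=u_x-\sum_{t\le j}w_tv_t$ with $w=(\Kv_j+\lambda\Iv)^{-1}\kv_j(x)$. Taking inner products with $u_x$ and with $\theta$ gives
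\begin{equation}
\|P_ju_x\|^2=\sigma_j(x)^2,\qquad\langle\theta,P_ju_x\rangle=f(x)-\mu_j(x).\label{eq:key}
\end{equation}

\paragraph{Bounding the length.}
Let $s=\max_{x\in\Xc_i}\|P_nu_x\|\le1$. The point $x_j$ maximizes $\|P_{j-1}u_x\|$ over $\Xc_i$ and the projections are nested, so $\|P_{j-1}u_{x_j}\|\ge s$. Therefore
\begin{equation}
e^{2\gamma_n}\ge\frac{\det(\Kv_n+\lambda\Iv)}{\lambda^n}
\stackrel{(a)}{=}\prod_{j=1}^n\frac{\|P_{j-1}v_j\|^2}{\lambda}
\stackrel{(b)}{=}\prod_{j=1}^n\Big(1+\frac{\|P_{j-1}u_{x_j}\|^2}{\lambda}\Big)
\stackrel{(c)}{\ge}\Big(1+\frac1\lambda\Big)^{ns^2},\label{eq:volume}
\end{equation}
where:
\begin{itemize}
\item (a) writes a Gram determinant as the product of the squared Gram--Schmidt heights;
\item (b) holds because $v_j-u_{x_j}=(0,Re_j)$ is orthogonal to $u_{x_j},v_1,\dots,v_{j-1}$;
\item (c) uses Bernoulli's inequality $1+s^2/\lambda\ge(1+1/\lambda)^{s^2}$.
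\end{itemize}
Thus $s^2\le C\gamma_n/n$. Since (a) and (b) hold for any sequence of points and each factor is at least one, we also see that $\gamma_n$ is non-decreasing in $n$.

\paragraph{Bounding the inner product.}
For a fixed vector $z=(g,b)$, the quantity $\langle\theta,z\rangle=\langle f,g\rangle_k+b^\top\epsilon/R$ is a constant of size at most $\Psi\|z\|$ plus a $\|z\|$-sub-Gaussian variable. By \eqref{eq:beta} and the sub-Gaussian tail bound, it exceeds $\sqrt\beta\|z\|$ with probability at most $\delta/(|\Xc|B)$.

Take $z=P_nu_{x^\ast}-P_nu_x$. By \eqref{eq:key}, we have $\langle\theta,z\rangle=\Delta(x)-\mu^i(x^\ast)+\mu^i(x)$ and $\|z\|\le\sigma^i(x^\ast)+\sigma^i(x)$. Removing the conditioning and taking a union bound, we obtain with probability at least $1-\delta$ that
\begin{equation}
\Delta(x)\le\UCB_i(x^\ast)-\LCB_i(x)\qquad\text{for all }x\in\Xc\text{ and }1\le i<B.\label{eq:compare}
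\end{equation}

\paragraph{Summing the regret.}
Suppose that \eqref{eq:compare} holds. Since $\Delta\ge0$, the point $x^\ast$ passes every elimination test. Each $x\in\Xc_{i+1}$ therefore satisfies $0\le\UCB_i(x)-\LCB_i(x^\ast)$. Adding this to \eqref{eq:compare} cancels the means, and leaves
\begin{equation}
\Delta(x)\le2\sqrt\beta\big(\sigma^i(x)+\sigma^i(x^\ast)\big)\le4\sqrt{C\beta\gamma_{N_i}/N_i}.\label{eq:gap}
\end{equation}
The final bound in \eqref{eq:gap} also holds for $i=0$, where $N_0=1$. Indeed, Bernoulli's inequality gives $(1+1/\lambda)^{k(x,x)}\le1+k(x,x)/\lambda\le e^{2\gamma_1}$, so $|f(x)|\le\Psi\sqrt{k(x,x)}\le\sqrt{C\beta\gamma_1}$ for every $x$.

Batch $i$ consists of at most $N_i$ points of $\Xc_i$. For any batch lengths fixed in advance, we conclude that
\begin{equation}
R_T\le4\sqrt{C\beta}\,\sum_{i=1}^BN_i\sqrt{\frac{\gamma_{N_{i-1}}}{N_{i-1}}}.\label{eq:master}
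\end{equation}
Under \eqref{eq:lengths}, each summand is at most $(\sqrt T+1)\sqrt{\gamma_T}$, which proves the explicit bound. Its $O^\ast(\cdot)$ form follows from Proposition \ref{prop:count}, since $\sqrt\beta\le\sqrt2\Lambda+\sqrt{2\log B}$ and $\Lambda\ge\sqrt{\log2}$. Substituting Lemma \ref{lem:gamma} gives the two kernel-specific statements. \qed

\subsection{Proof of Lemma \ref{lem:gamma} (Information Gain of the Two Kernels)}\label{sec:pf_gamma}

After translating and rescaling, which only changes $l$, we may assume that $\Xc\subseteq[-1,1]^d$. Suppose that on $\Xc$ we have a countable expansion $k(x,x')=\sum_mc_m\psi_m(x)\overline{\psi_m(x')}$, possibly complex, with $|\psi_m|\le1$ and $\sum_m|c_m|<\infty$. We claim that
\begin{equation}
2\gamma_n\le\sum_m\log\big(1+n|c_m|/\lambda\big).\label{eq:hadamard}
\end{equation}
Given $x_1,\dots,x_n$, let $a_m=[\psi_m(x_j)]_{j\le n}$, so that $\|a_m\|^2\le n$. For every $w\in\mathbb{C}^n$, the real number $w^\ast\Kv_nw$ equals $\sum_mc_m|a_m^\ast w|^2$. Hence $\Kv_n\preceq\sum_m|c_m|a_ma_m^\ast$. If $\mathbf{A}$ has finitely many of the vectors $\sqrt{|c_m|/\lambda}\,a_m$ as its columns, then
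\[
\det(\Iv+\mathbf{A}\mathbf{A}^\ast)=\det(\Iv+\mathbf{A}^\ast\mathbf{A})\le\prod_m\big(1+n|c_m|/\lambda\big),
\]
because the determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard's inequality). Letting the columns exhaust the index set, and using that the determinant is monotone on positive definite matrices, we obtain \eqref{eq:hadamard}.

\paragraph{SE kernel.}
The Taylor series of $\exp(x^\top x'/l^2)$ gives an expansion over multi-indices $m\in\mathbb{Z}_{\ge0}^d$, with $|m|=m_1+\dots+m_d$ and
\[
\psi_m(x)=x^me^{-\|x\|^2/(2l^2)},\qquad c_m=\frac{l^{-2|m|}}{m!}.
\]
Since $\sum_mc_me^{|m|}=\exp(de/l^2)$, we have $c_m/\lambda\le De^{-|m|}$ for a constant $D$. At most $(1+2\log n)^d$ indices have $|m|\le2\log n$, and each contributes at most $\log(1+Dn)$ to \eqref{eq:hadamard}. Every other index contributes at most $Dne^{-|m|}\le De^{-|m|/2}$, and these terms sum to $O(1)$. Hence $\gamma_n=O((\log n)^{d+1})$.

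\paragraph{Mat\'ern kernel.}
Let $p=2\nu+d$. Choose a smooth function $\chi$ that is supported in $(-\pi,\pi)^d$ and equals one on $[-2,2]^d$, and write $\widehat\chi(\xi)=(2\pi)^{-d}\int\chi(h)e^{-\mathrm{i}\xi^\top h}\,dh$. By \eqref{eq:spectral} and Fubini's theorem, the Fourier coefficients of $\chi\kappa$ on $[-\pi,\pi]^d$ are
\[
c_m=\int_{\mathbb{R}^d}S(\omega)\,\widehat\chi(m-\omega)\,d\omega,\qquad m\in\mathbb{Z}^d.
\]
Both $S$ and $\widehat\chi$ are $O((1+\|\cdot\|)^{-p})$, and so are integrable because $p>d$. For each $\omega$, one of $\|\omega\|$ and $\|m-\omega\|$ is at least $\|m\|/2$. Bounding the corresponding factor and integrating the other gives $|c_m|=O((1+\|m\|)^{-p})$.

The Fourier series thus converges absolutely to the continuous function $\chi\kappa$. Evaluating it at $x-x'\in[-2,2]^d$ yields the required expansion of $k$, with $\psi_m(x)=e^{\mathrm{i}m^\top x}$. For $\xi$ in the cube $m+[0,1)^d$ we have $\|\xi\|\le\sqrt d\,(1+\|m\|)$, so $|c_m|/\lambda\le D\|\xi\|^{-p}$ for a constant $D$. Then \eqref{eq:hadamard} and a change of scale give
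\[
2\gamma_n\le\int_{\mathbb{R}^d}\log\big(1+Dn\|\xi\|^{-p}\big)\,d\xi=(Dn)^{d/p}\int_{\mathbb{R}^d}\log\big(1+\|\xi\|^{-p}\big)\,d\xi.
\]
The last integral is finite, since its singularity at the origin is logarithmic and $p>d$. \qed

\subsection{Proof of Theorem \ref{thm:const} (Regret with a Constant Number of Batches)}\label{sec:pf_const}

For both kernels, Lemma \ref{lem:gamma} gives $\sqrt{\gamma_n/n}=O^\ast((L/n)^\eta)$ uniformly over $1\le n\le T$. For large $T$ we have $M_i\le N_i\le2M_i$ when $1\le i<B$, and $0<N_B\le T=M_B$. The first summand in \eqref{eq:master} is $N_1\sqrt{\gamma_1}=O(M_1)$. For $i\ge2$, the $i$-th summand is
\[
O^\ast\big(M_i(L/M_{i-1})^\eta\big)=O^\ast(M_1),
\]
because $(1-\eta^i)-\eta(1-\eta^{i-1})=1-\eta$. Adding the $B$ summands completes the proof. \qed

\end{document}
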